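# Non-delusional planning at near-optimal cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-class value iteration (PCVI), due to Lu, Schuurmans and Boutilier, removes delusional bias by computing the value of every policy that an approximator can express. With $n$ states, $m$ actions, VC-dimension $d$ and a consistency oracle of cost $w$, their bound for one iteration is $O(nm^2[\binom m2 n]^{2d}w)$. We give a randomized algorithm that computes the same values exactly, in total expected time $\tilde O(m[\binom m2 n]^{d}w)$ for $d\ge2$. If $d$ bounds the Daniely–Shalev-Shwartz dimension of the policy class, the algorithm makes $\tilde O(n^dm^{d+1})$ oracle calls. We prove a lower bound that matches this in both $n$ and $m$, although such a class contains only $O((nm)^d)$ policies. The remaining work is, up to logarithmic factors, the worst-case size of the table of Q-values. Finally, for linear approximators with $\ell\ge4$ features, we find an optimal admissible policy deterministically in time $O((nm^2)^{\ell-1+\varepsilon})$.

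## 1 Introduction

A function approximator can express only some greedy policies, and a Bellman backup that ignores this may combine action choices that no expressible policy makes together. Lu, Schuurmans and Boutilier [10] named this effect *delusional bias*. Their main theorem shows that PCVI eliminates it: the algorithm converges to the Q-function of every admissible policy, and so finds the best one. The cost of an iteration is quadratic in their bound on the number of policies, and many iterations may be needed.

Later work gives a better baseline. Su et al. [15] organize consistent action assignments in a search tree with $O(nm[\binom m2n]^d)$ nodes. Attias, Hanneke and Ramaswami [2] list a binary class of VC-dimension $d$ using $O(n^{d+1})$ consistency queries. Hanneke et al. [6] prove that a class of Daniely–Shalev-Shwartz (DS) dimension $d$ has $O((nm)^d)$ members. Combining these, one can list the admissible policies with $O((nm)^{d+1})$ oracle calls and then solve a linear system for each. We know of no better published bound for general classes. In this paper we reduce both the oracle cost and the arithmetic cost of this baseline by essentially a factor of $n$ or more, and show that the resulting exponents are optimal.

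Our first contribution is an algorithm that equips each information set with an *anchor* policy and records which deviations from the anchor can be made independently. An information set inherits most of this record from its parent, which saves oracle calls. The record also identifies the few columns of the inverse Bellman matrix that will be needed later, which saves arithmetic.

Our second contribution is a lower bound of $\Omega(n^dm^{d+1})$ oracle calls. It holds in deterministic MDPs, even when the goal is only to find a policy of positive value. The cost of consistency therefore exceeds the largest possible number of policies by a factor of order $m$.

Finally, we treat linear approximators. There, if only an optimal policy is wanted, both the oracle and the table can be avoided.

## 2 Preliminaries

We consider a known MDP with $n\ge2$ states $S$, $m\ge2$ actions $A$, transition kernel $p$, rewards $R$, discount $\gamma<1$ and initial state $s_0$. An approximator $\{f_\theta:\theta\in\Theta\}$ induces greedy policies $\pi_\theta$, with ties going to the earlier action in a fixed order. The set of these *admissible* policies is $\Pi$. Following [10], let $\mathcal G$ be the class of comparison functions $(s,a,a')\mapsto\mathbf 1[f_\theta(s,a)>f_\theta(s,a')]$.

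An *assignment* is a partial map from $S$ to $A$. It is *consistent* if some policy in $\Pi$ extends it. The oracle Witness decides whether an assignment is consistent and, if so, returns a suitable $\theta$. A call takes time at most $w$, where $w\ge n$.

A *box* on $T\subseteq S$ is a product $\prod_{s\in T}\{a_s,b_s\}$ with $a_s\ne b_s$. A *pseudo-cube* on $T$ is a nonempty set $Z\subseteq A^T$ in which each member has, for each $s\in T$, a *neighbor* in $Z$ that differs from it exactly at $s$. The Natarajan dimension $\mathsf{NDim}(\Pi)$ [14] is the largest $|T|$ for which the restriction $\Pi|_T$ contains a box. The DS dimension $\mathsf{DSDim}(\Pi)$ [4] is defined in the same way with pseudo-cubes. We have

$$\mathsf{NDim}(\Pi)\le\min\{\mathsf{DSDim}(\Pi),\ \mathsf{VCDim}(\mathcal G)\}.\tag{1}$$

Indeed, a box is a pseudo-cube. Also, if $\Pi|_T$ contains a box, written with $a_s$ earlier than $b_s$, then $\mathcal G$ shatters the triples $(s,b_s,a_s)$.

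As in [10], dimensions are treated as constants. Arithmetic operations have unit cost, and $\tilde O$ hides a fixed power of $\log(nm)$.

## 3 Consistency tests and their cost

Two examples show what a dimension bound can and cannot save.

**Avoidable tests.** Let $A=\{0,1\}$, and let $\Pi$ consist of the policies that use action 1 in at most $d$ states. A method that extends assignments state by state asks about all $\binom n{d+1}$ ways of using action 1 in $d+1$ states. Each answer is negative. Each could also have been deduced, since a positive answer would complete a box on $d+1$ states. Keeping track of boxes should therefore save a factor of $n$.

**Unavoidable tests.** Let $n\ge3$, and let $\Pi$ consist of the $m$ constant policies and one hidden policy that is constant except at a single state. The DS dimension is 1. There are $nm(m-1)$ candidates for the hidden policy, and an assignment that excludes all constant policies is satisfied by at most two of them. Finding the hidden policy thus takes $\Omega(nm^2)$ tests.

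A set of $d$ states carries $\binom m2^d$ boxes, which is too many to track if we want the right exponent of $m$. We will track only the $(m-1)^d$ boxes that have a corner at a reference policy. The difficulty is that the reference policy must change as information sets are refined.

## 4 Planning with anchored information sets

### 4.1 The algorithm

Number the states $1,\dots,n$ in uniformly random order. Write $[t]=\{1,\dots,t\}$, and let $\pi_{\le t}$ be the restriction of $\pi$ to $[t]$.

**Anchors.** A *node* $v=(\pi_v,t_v)$ consists of an anchor $\pi_v\in\Pi$ and an index $t_v$. It represents the information set $X_v$ of admissible policies that agree with $\pi_v$ on $[t_v]$.

New anchors come from a routine $\mathrm{Complete}(\sigma,\pi)$, which extends a consistent assignment $\sigma$ to an admissible policy. It visits the unassigned states in their *original, unshuffled* order. At state $s$ it assigns $\pi(s)$ if this preserves consistency, and otherwise the first action that does. The next state at which $\pi$ must be abandoned is found by bisection. If the output differs from $\pi$ in $\delta$ states, the routine makes $O((\delta+1)(m+\log n))$ calls.

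**Free deviations.** An assignment $\tau$ with domain $T\subseteq\{t+1,\dots,n\}$ is *free at* $(\pi,t)$ if $\tau(s)\neq\pi(s)$ for all $s\in T$ and

$$\pi_{\le t}\cup x\ \text{ is consistent for every }\ x\in\prod_{s\in T}\{\pi(s),\tau(s)\}.$$

Let $\Delta(\pi,t)$ be the family of free assignments, and put $\Delta_v=\Delta(\pi_v,t_v)$. The family is closed under restriction and shrinks as $t$ grows. If $\mathsf{NDim}(\Pi)\le d$, its members have size at most $d$, and testing membership takes at most $2^d$ calls.

The *live states* $U_v$ are those that occur in members of $\Delta_v$. They are exactly the states at which the policies in $X_v$ do not all agree.

**Tableaux.** Let $b_{sa}$ be the row vector $e_s^\top-\gamma\,p(\cdot\mid s,a)$. For any $\pi\in A^S$, the matrix $M_\pi$ with rows $b_{s\pi(s)}$ is invertible. Put $x_j=M_\pi^{-1}e_j$ for $j\in S$, and $x_\star=V^\pi$. The *tableau* $K^\pi$ has one column for each $j\in S\cup\{\star\}$, with entries

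$$K^\pi[s,j]=x_j(s),\qquad K^\pi[sa,j]=b_{sa}x_j-\mathbf 1[j=\star]R(s,a).$$

Thus $Q^\pi(s,a)=K^\pi[s,\star]-K^\pi[sa,\star]$. Switching the action at $s$ to $a$ changes the tableau by a *pivot*:

$$K'[\cdot,j]=K[\cdot,j]-\frac{K[sa,j]-\mathbf 1[j=s]}{K[sa,s]}\,K[\cdot,s].\tag{2}$$

---

**Algorithm 1** Anchored Information-Set Planning (AISP)

**Input:** the MDP, Witness, and a dimension bound $d$.

Let $\pi_0=\mathrm{Complete}(\emptyset,\text{a fixed constant policy})$ and run $\mathrm{Expand}(\pi_0,0,S,\emptyset)$. Return the recorded Q-functions, and a witness $\theta^*$ for the anchor with the largest value $q^*$ at $s_0$.

**Procedure** $\mathrm{Expand}(\pi,t,D,\mathit{Seeds})$, for the node $v=(\pi,t)$:

1. Let $\Delta$ consist of the empty assignment and the members of $\mathit{Seeds}$ that are free at $(\pi,t)$.
2. For $j=0,\dots,d-1$: for each $\tau\in\Delta$ of size $j$, each $s\in D\setminus\mathrm{dom}(\tau)$ and each action $a$, add $\tau\cup\{s\mapsto a\}$ to $\Delta$ if it is free at $(\pi,t)$.
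3. At the root, compute $K^\pi$ directly. Otherwise, copy the columns $U_v\cup D\cup\{\star\}$ of the parent's tableau and pivot each $s\in D$ to $\pi(s)$. Record $Q^\pi$.
4. For each nonempty $\tau\in\Delta$, find by bisection the $k>t$ with $\tau\in E_k:=\Delta(\pi,k-1)\setminus\Delta(\pi,k)$.
5. For each $k>t$ and each action $a$ with $\{k\mapsto a\}\in E_k$:
   - let $\pi'=\mathrm{Complete}(\pi_{\le k-1}\cup\{k\mapsto a\},\pi)$ and $D'=\{s:\pi'(s)\ne\pi(s)\}$;
   - let $\mathit{Seeds}'$ consist of the members of $E_k$, with state $k$ deleted from their domains;
   - run $\mathrm{Expand}(\pi',k,D',\mathit{Seeds}')$.

---

**Theorem 1 (AISP Theorem).** *Let $d\ge1$, and suppose that one of the following holds.*

- *(N) $\mathsf{NDim}(\Pi)\le d$, as is the case when $\mathsf{VCDim}(\mathcal G)\le d$. Put $\mu=\binom m2$.*
- *(DS) $\mathsf{DSDim}(\Pi)\le d$. Put $\mu=m-1$.*

*Then AISP satisfies the following.*

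*(a) (Exactness) For every order of the states, it lists each $\pi\in\Pi$ exactly once, together with $Q^\pi(s,a)$ for all $s$ and $a$.*

*(b) (Optimality) The policy $\pi_{\theta^*}$ maximizes $V^\pi(s_0)$ over $\Pi$, and the maximum is $q^*$.*

*(c) (Total cost) In expectation, it makes $\tilde O(m(n\mu)^d)$ calls to Witness and performs $\tilde O(nm(n\mu)^d)$ other operations, the latter with an extra factor $n$ when $d=1$. For $d\ge2$, its total expected time is therefore*

$$\tilde O\big(m\,(n\mu)^d\,w\big).$$

The bounds do not depend on $\gamma$. Under the hypothesis of [10], the exponent $2\,\mathsf{VCDim}(\mathcal G)$ for a single iteration becomes $\mathsf{VCDim}(\mathcal G)$ for the whole computation. Apart from the final call, AISP uses only the oracle's yes/no answers.

**Corollary 2.** *Let $f_\theta(s,a)=\theta^\top\phi(s,a)$ with $\theta\in\mathbb R^\ell$ and $\ell\ge3$. The Q-functions of all greedy policies can be computed exactly in expected time $\tilde O(n^\ell m^{\ell+1})$.*

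The proofs are in Appendices A.1 and A.2, and several of their ingredients are borrowed. Splitting on the first disagreement is Lawler's enumeration scheme [9]. Equation (2) is the usual simplex pivot, and such rank-one updates are used for policy iteration in [16]. The random order acts as an $\varepsilon$-net [8]. Sharing computation between nearby members of a VC class is known for matrix–vector products; see [1]. Our counting argument adapts the induction behind multiclass Sauer bounds [7]. In case (DS) it uses a dual form of the linear algebra in [6], related to null designs [5]. To our knowledge, the rule for inheriting free deviations and its use to amortize both tests and pivots are new.

### 4.2 Matching lower bounds

Consider randomized planners that know the MDP but learn about $\Theta$ only by calling Witness and evaluating $f_\theta$ at the returned parameters. Say that a planner *succeeds* on a class if, whenever the class contains a policy of positive value, it returns one with probability at least $2/3$.

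**Theorem 3.** *Fix $d\ge1$ and $\gamma\in(0,1)$, and let $n\ge d+2$. The following hold already for deterministic MDPs with rewards in $\{0,1\}$.*

*(a) A planner that succeeds whenever $\mathsf{DSDim}(\Pi)\le d$ makes $\Omega(n^dm^{d+1})$ expected calls on some such class.*

*(b) A planner that succeeds whenever both $\mathsf{DSDim}(\Pi)$ and $\mathsf{VCDim}(\mathcal G)$ are at most $d$ makes $\Omega((nm)^d)$ expected calls on some class for which both are at most $d-1$.*

The proof is in Appendix A.3. By Theorems 1 and 3(a), the oracle complexity of non-delusional planning at DS dimension $d$ is $\tilde\Theta(n^dm^{d+1})$. For $d\ge2$, the remaining $\tilde O((nm)^{d+1})$ operations are also optimal for producing the table. To see this, take the policies that leave a default action in at most $d$ states: their table has $\Omega((nm)^{d+1})$ entries.

Part (b) shows that the exponent of $n$ is optimal in terms of $\mathsf{VCDim}(\mathcal G)$ as well. Applied with $d+1$, it also explains why AISP takes $d$ as input. A planner that must be correct without a dimension bound needs $\Omega((nm)^{d+1})$ calls on a class of dimension $d$.

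## 5 Linear approximators without an oracle

For a linear approximator we can subdivide parameter space directly. Within a small region, most states have a fixed greedy action, so they can be eliminated from the Bellman equations once for the whole region. Combining this state elimination with geometric cuttings [3, 11] gives the following result, proved in Appendix A.4.

**Theorem 4.** *Fix $\ell\ge4$ and $\varepsilon>0$, and let $f_\theta(s,a)=\theta^\top\phi(s,a)$ with $\theta\in\mathbb R^\ell$. An optimal admissible policy and its value can be computed deterministically in time $O([\binom m2n]^{\ell-1+\varepsilon})$.*

Maximum halfspace discrepancy in $\mathbb R^{\ell-1}$ is the special case in which $s_0$ moves to a uniformly random state, one binary decision is made, and the episode ends. Munteanu, Omlor and Phillips [13] report $O(n^{\ell-1})$ as the best known time for that problem. They also show that a smaller exponent would refute the affine degeneracy conjecture. For fixed $m$, Theorem 4 thus solves the sequential problem essentially as fast as the one-step problem is known to be solvable.

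## 6 Conclusion

At DS dimension $d\ge2$, delusional bias can be removed exactly with $\tilde\Theta(n^dm^{d+1})$ consistency tests, and with further work nearly linear in the worst-case size of the Q-table. One gap remains. When only $\mathsf{VCDim}(\mathcal G)\le d$ is known, we have determined the exponent of $n$ in the oracle complexity, but we locate the exponent of $m$ only between $d$ and $2d+1$. Our results also concern planning with a known model, and we have not studied the sample complexity of the model-free problem.

## A Appendix: proofs

### A.1 Analysis of AISP

By (1), $\mathsf{NDim}(\Pi)\le d$ in both cases of Theorem 1. We first show that the algorithm is correct. We then count free deviations and analyze the random order.

**Proposition 5 (Inheritance).** *At every node $v$, steps 1 and 2 compute $\Delta_v$. Every admissible policy is the anchor of exactly one node.*

*Proof.* Only free assignments are added, so it suffices to show that none is missed. We use induction on the depth of the node.

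First consider free assignments whose domain avoids $D$. At the root $D=S$, so the only one is the empty assignment. Now let $(\pi',k)$ be a child of $(\pi,t)$, with $a=\pi'(k)$. Let $\tau\in\Delta(\pi',k)$ have a domain $T$ on which $\pi'$ and $\pi$ agree. The box spanned by $\tau$ and $\pi'$ is then the box spanned by $\tau$ and $\pi$. Dropping the constraint at state $k$ shows that $\tau\in\Delta(\pi,k-1)$. There are two cases.

- If $\tau\notin\Delta(\pi,k)$, then $\tau\in E_k$.
- If $\tau\in\Delta(\pi,k)$, every corner of the box is consistent with $\pi_{\le k}$ and also with $\pi'_{\le k}$. Hence $\tau\cup\{k\mapsto a\}\in\Delta(\pi,k-1)$. Its domain contains $k$, so it lies in $E_k$.

In both cases $\tau$ is a seed of the child, and step 1 finds it.

Any other free assignment contains a state of $D$. Deleting that state leaves a free assignment of size at most $d-1$. Step 2 therefore finds it, by induction on size.

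Finally, $\{k\mapsto a\}\in E_k$ holds exactly when $a\ne\pi(k)$ and $\pi_{\le k-1}\cup\{k\mapsto a\}$ is consistent. So the children of $v$ partition $X_v\setminus\{\pi_v\}$ according to the first state of disagreement with $\pi_v$ and the action taken there. Since the root represents $\Pi$, the second claim follows. ∎

**Proposition 6 (Pivots).** *Step 3 computes the columns $U_v\cup\{\star\}$ of $K^{\pi_v}$.*

*Proof.* We first verify (2). Let $\pi\in A^S$, and let $\pi'$ be obtained by switching $s$ to $a$. For $s'\ne s$ we have $b_{s'\pi(s')}x_s=0$. Hence $M_{\pi'}x_s=K[sa,s]\,e_s$. Since $M_{\pi'}$ is invertible and $x_s\neq0$, it follows that $K[sa,s]\ne0$.

Put $x'_j=x_j-c_jx_s$, where $c_j$ is the fraction in (2). Subtracting a multiple of $x_s$ preserves the equations at all states $s'\neq s$. The choice of $c_j$ gives $b_{sa}x'_j=\mathbf 1[j=s]$ for $j\in S$, and $b_{sa}x'_\star=R(s,a)$. So the $x'_j$ are the vectors that define $K^{\pi'}$, which proves (2).

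Updating column $j$ uses only columns $j$ and $s$. The columns $U_v\cup D\cup\{\star\}$ therefore suffice for all the pivots in step 3. If $u$ is the parent of $v$, then $X_v\cup\{\pi_u\}\subseteq X_u$, so $U_v\cup D\subseteq U_u$. By induction, the parent holds these columns. ∎

Let $N_j(v)$ be the number of members of $\Delta_v$ of size $j$. In particular, $N_0(v)=1$ and $|U_v|\le N_1(v)$.

**Proposition 7 (Counting).** *We have $|\Pi|\le(d+1)(n\mu)^d$. If the tree of nodes has depth $L$, then for $0\le j\le d$ and $t\ge1$,*

$$\sum_{v:\,t_v\le t}N_j(v)\le(L+1)(d+1)\,n^j\,t^{d-j}\mu^d.\tag{3}$$

*Proof.* A *prefix* is an assignment $\sigma$ with domain $[k]$ for some $k=|\sigma|$. Write $\sigma a$ for its extension by action $a$ at the next state. For a set $T$ of states beyond $|\sigma|$, let

$$\Pi_T(\sigma)=\{x\in A^T:\sigma\cup x\text{ is consistent}\}.$$

We define a number $h_T(\sigma)$ as follows.

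- In case (N), it is the number of boxes contained in $\Pi_T(\sigma)$.
- In case (DS), it is the dimension of the space $W_T(\sigma)$ of real functions on $A^T$ that vanish outside $\Pi_T(\sigma)$ and sum to zero along every axis-parallel line.

In both cases $h_\emptyset(\sigma)$ is 1 if $\sigma$ is consistent and 0 otherwise. We need three properties.

*(i) $h_T(\emptyset)\le\mu^{|T|}$, and $h_T(\emptyset)=0$ when $|T|>d$.*

In case (N) this is immediate. In case (DS), the functions on $A^T$ with zero line sums form a space of dimension $(m-1)^{|T|}$, and the support of a nonzero one is a pseudo-cube.

*(ii) If $|\sigma|=k-1$ and $T$ lies beyond $k$, then $\sum_ah_T(\sigma a)\le h_T(\sigma)+h_{T\cup\{k\}}(\sigma)$.*

In case (N), take a box that lies in $\Pi_T(\sigma a)$ for exactly $c\ge1$ actions $a$. It contributes $c$ to the left side and $1+\binom c2\ge c$ to the right side.

In case (DS), consider the linear map $(g_a)_a\mapsto\sum_ag_a$ from $\bigoplus_aW_T(\sigma a)$ to $W_T(\sigma)$. Its kernel embeds in $W_{T\cup\{k\}}(\sigma)$ through $g(a,x)=g_a(x)$. Rank–nullity gives the inequality.

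*(iii) At most $h_T(\pi_{\le k})$ members of $\Delta(\pi,k)$ have domain $T$.*

Distinct members span distinct boxes, which settles case (N). In case (DS), associate with each member $\tau$ the function

$$g_\tau(x)=\prod_{s\in T}\big(\mathbf 1[x(s)=\tau(s)]-\mathbf 1[x(s)=\pi(s)]\big).$$

It belongs to $W_T(\pi_{\le k})$. For members $\tau,\tau'$ we have $g_\tau(\tau')=\mathbf 1[\tau=\tau']$, so these functions are linearly independent.

Now fix $t'\le n$ and a set $T$ beyond $t'$. For $|\sigma|\le t'$, define

$$\Phi(\sigma)=\sum_{I\subseteq\{|\sigma|+1,\dots,t'\}}h_{I\cup T}(\sigma).$$

Then $h_T\le\Phi$, and (ii) gives $\sum_a\Phi(\sigma a)\le\Phi(\sigma)$ whenever $|\sigma|<t'$. Let $Y$ be any set of prefixes of length at most $t'$, none of which extends another. Summing up the tree of prefixes and applying (i), we obtain

$$\sum_{\sigma\in Y}h_T(\sigma)\le\Phi(\emptyset)\le\sum_{i=0}^{d-|T|}\binom{t'}i\mu^{i+|T|}.\tag{4}$$

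Taking $T=\emptyset$, $t'=n$ and $Y=\Pi$ gives the bound on $|\Pi|$.

For (3), fix a level of the tree of nodes and a set $T$ of size $j$. The nodes on this level have disjoint nonempty information sets, so none of their prefixes $(\pi_v)_{\le t_v}$ extends another. A node with $t_v\le t$ can have a free assignment on $T$ only if $t_v\le t':=\min\{t,\min T-1\}$, where $\min\emptyset=n+1$. By (iii) and (4), these nodes have at most $(d+1)t^{d-j}\mu^d$ free assignments on $T$ in total. Sum over the $L+1$ levels and the at most $n^j$ sets $T$. ∎

Let $H_n=\sum_{i\le n}1/i$. For $\lambda\ge1$, call the order of the states *$\lambda$-regular* if both of the following hold.

- **(R1)** For every $t\ge1$, any two admissible policies that agree on $[t]$ differ in at most $\lambda n/t$ states.
- **(R2)** The tree of nodes has depth at most $1+5\lambda H_n$.

Every order is $n$-regular.

**Proposition 8 (Random order).** *The order fails to be $\lambda$-regular with probability at most $2|\Pi|^2e^{-\lambda}$.*

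*Proof.* Two policies that differ in $\delta\ge1$ states violate (R1) only if they agree on the first $t$ states, where $t$ is the least integer exceeding $\lambda n/\delta$. This has probability at most $(1-\delta/n)^t\le e^{-\lambda}$.

For (R2), fix $\pi\in\Pi$ and consider the path from the root to its node. Let $\rho_k$ be the anchor of the last node on this path whose index is at most $k$. If $\rho_{k-1}$ agrees with $\pi$ at the $k$th state, then $\rho_k=\rho_{k-1}$. Otherwise $\rho_k=\mathrm{Complete}(\pi_{\le k},\rho_{k-1})$. The depth of the node of $\pi$ is the number of such changes. Since Complete uses the unshuffled order, $\rho_k$ is determined by the first $k$ states of the random order.

For $k\ge2$, let $\xi_k$ indicate the event that a change occurs at step $k$ and that $\rho_{k-1}$ differs from $\pi$ in at most $\lambda n/(k-1)$ states. Given the first $k-1$ states, the $k$th is uniform among the remaining $n-k+1$. The conditional probability that $\xi_k=1$ is therefore at most

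$$p_k=\frac{\lambda n}{(k-1)(n-k+1)}=\lambda\Big(\frac1{k-1}+\frac1{n-k+1}\Big).$$

It follows that $\mathbb E\,2^{\sum_k\xi_k}\le\prod_k(1+p_k)\le e^{2\lambda H_n}$. By Markov's inequality,

$$\Pr\Big[\sum_k\xi_k>5\lambda H_n\Big]\le e^{(2-5\ln2)\lambda H_n}\le e^{-\lambda}.$$

When (R1) holds, the depth of the node of $\pi$ is at most $1+\sum_k\xi_k$. A union bound over pairs of policies and over $\pi$ completes the proof. ∎

**Proof of Theorem 1.** **Part (a)** follows from Propositions 5 and 6.

**Part (b)** follows from part (a), because the algorithm compares the exact values of all admissible policies.

**Part (c).** Let $\delta_v\geq 1$ be the size of the set $D$ passed to $v$, so that $\delta_v=n$ at the root. Suppose that the order is $\lambda$-regular. We claim that, for integers $i,j\ge0$,

$$\sum_v\delta_v^{\,i}\,N_j(v)=O\big(\lambda^3(n\mu)^d\log^2n\big)\qquad\text{whenever }i\le2\text{ and }i+j\le d.\tag{5}$$

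By (R2), $L+1=O(\lambda\log n)$. By (3), the nodes with $t_v\le1$ contribute $O((L+1)n^{i+j}\mu^d)$.

Divide the other nodes into $O(\log n)$ groups of the form $t<t_v\le2t$, with $t<n$ a power of two. The anchor of such a node agrees with its parent's anchor on $[t]$, so (R1) gives $\delta_v\le\lambda n/t$. By (3), the group contributes

$$O\big((\lambda n/t)^i\,(L+1)\,n^jt^{d-j}\mu^d\big)=O\big(\lambda^i(L+1)\,n^{i+j}t^{d-i-j}\mu^d\big).$$

Since $t\le n$ and $i+j\le d$, this proves (5).

We now count oracle calls, charging each to a node $v$.

- Each member of $\Delta_v$ lies in at most one set $E_k$, so it supplies a seed to at most $m-1$ children. Step 1 at all children of $v$ therefore costs $O(m|\Delta_v|)$ calls.
- Step 2 at $v$ costs $O(m\,\delta_v\sum_{j<d}N_j(v))$ calls.
- Step 4 at $v$ costs $O(|\Delta_v|\log n)$ calls.
- Constructing $\pi_v$ costs $O(\delta_v(m+\log n))$ calls.

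By (5) with $i\in\{0,1\}$, the total is $\tilde O(\lambda^3m(n\mu)^d)$. Writing the queries and maintaining the families takes $\tilde O(n)$ operations for each call so counted.

Step 3 performs $\delta_v$ pivots on at most $|U_v|+\delta_v+1$ columns of length $O(nm)$. Its cost is

$$O\big(nm\,\delta_v(|U_v|+\delta_v)\big),$$

and this bound also covers the direct computation at the root. For $d\ge2$, use $|U_v|\le N_1(v)$ and apply (5) with $(i,j)=(1,1)$ and $(2,0)$. The total is $\tilde O(\lambda^3nm(n\mu)^d)$. For $d=1$, use $|U_v|+\delta_v\le2n$ and $(i,j)=(1,0)$, which costs an extra factor $n$.

Finally, take $\lambda=\ln(2n^3|\Pi|^2)$, which is $O(\log(nm))$ by Proposition 7. By Proposition 8, the order is $\lambda$-regular except with probability at most $n^{-3}$. On the exceptional event the bounds above hold with $\lambda=n$, and the factor $n^3$ is cancelled by that probability. Taking expectations proves part (c). ∎

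### A.2 Proof of Corollary 2

Positive scaling of $\theta$ preserves $\pi_\theta$. So $\Pi$ is the union of the three classes obtained by fixing $\theta_1\in\{-1,0,1\}$. We show that each has DS dimension at most $\ell-1$, using the minimum-norm idea behind the compression scheme of [4].

Suppose that one of these classes contains a pseudo-cube $Z$ on a set $T$ with $|T|\ge\ell$. For $x\in Z$, the parameters $y\in\mathbb R^{\ell-1}$ that realize $x$ are described by weak and strict affine inequalities. Each inequality belongs to one pair $(s,x(s))$. Replace every strict inequality $g(y)>0$ by $g(y)\ge\eta$, with a common $\eta>0$ small enough that all the resulting polyhedra $P_x$ are nonempty. These polyhedra are closed and pairwise disjoint.

Let $y_x$ be the point of least norm in $P_x$, and choose $x$ to maximize $\|y_x\|$. By the KKT conditions and Carathéodory's theorem for cones, $y_x$ is also the unique point of least norm in a polyhedron $P'$ defined by at most $\ell-1$ of the inequalities. Some $s\in T$ contributes none of these. The neighbor $x'$ of $x$ at $s$ satisfies $P_{x'}\subseteq P'\setminus\{y_x\}$. Hence $\|y_{x'}\|>\|y_x\|$, a contradiction.

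For each class, Witness is a linear program with $O(nm)$ constraints in $\ell$ variables, one of them a slack for the strict inequalities. Linear programs in fixed dimension are solvable in linear time [12], so $w=O(nm)$. Now apply case (DS) of Theorem 1 to each class with $d=\ell-1$. ∎

### A.3 Proof of Theorem 3

**The MDP.** Let $B$ and $C$ be disjoint nonempty sets of actions. The MDP has $d$ rows of $q=\lfloor(n-2)/d\rfloor$ states and one gate state. All remaining states are absorbing. The process starts at the first state of the first row.

In a row, an action in $B$ leads to the first state of the next row, or to the gate after the last row. Any other action moves one step along the row, and stepping off the end leads to an absorbing state. Every action at the gate leads to an absorbing state. The only nonzero reward is 1, for taking an action in $C$ at the gate.

A *marking* $\tau$ assigns actions in $B$ to some row states, at most one in each row. It is *full* if $|\tau|=d$. For $c\notin B$, let $\pi_{c,\tau}$ follow $\tau$ on its domain and play $c$ elsewhere. This policy has positive value exactly when $\tau$ is full and $c\in C$. Call such policies *winners*. There are $J=q^d|B|^d|C|$ of them.

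Any class of policies is a greedy class: take the policies themselves as parameters and put $f_\theta(s,a)=\mathbf 1[\theta(s)=a]$.

**Hiding a winner.** Suppose that a class $\Pi_0$ contains no winner and has the following property.

$(\ast)$ An assignment that is inconsistent with $\Pi_0$ is satisfied by at most one winner.

Fix an oracle for $\Pi_0$. For a winner $\pi$, let the oracle for $\Pi_0\cup\{\pi\}$ give the same answer whenever the query is consistent with $\Pi_0$.

Fix the planner's random bits, and suppose that it makes $Q$ calls on $\Pi_0$. By $(\ast)$, its run on $\Pi_0\cup\{\pi\}$ is identical for all but at most $Q$ winners $\pi$. The output of that run is correct for at most one winner. If the planner succeeds on every class $\Pi_0\cup\{\pi\}$, averaging over $\pi$ and the random bits gives $(\mathbb EQ+1)/J\ge2/3$. It therefore makes $\Omega(J)$ expected calls on $\Pi_0$.

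**Part (b).** Take $C=\{c\}$, $B=A\setminus C$ and $\Pi_0=\{\pi_{c,\tau}:|\tau|<d\}$. Then $J=\Omega((nm)^d)$.

If a winner $\pi_{c,\tau}$ satisfies an assignment $\sigma$, so does $\pi_{c,\tau\cap\sigma}$. So if $\sigma$ is inconsistent with $\Pi_0$, it contains all of $\tau$, and $\tau$ is precisely the part of $\sigma$ with values in $B$. This proves $(\ast)$.

For the dimensions, consider any class whose policies leave $c$ in at most $e$ states.

- A pseudo-cube on more than $e$ states cannot exist. A member with the fewest entries equal to $c$ has at least one such entry, and its neighbor at that entry has fewer.
- The comparison at $(s,a,a')$ equals $\mathbf 1[\theta(s)=a]$, so shattered triples lie at distinct states. Requiring the value 1 when $a\ne c$ and the value 0 when $a=c$ forces the policy to leave $c$ at all these states.

Both dimensions are therefore at most $e$. We have $e=d-1$ for $\Pi_0$, and $e=d$ once a winner is added.

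**Part (a).** For $m=2$ this follows from part (b). For $m\ge3$, split $A$ into $\{0\}$, $B$ and $C$, with $|B|=\lceil(m-1)/2\rceil$ and $|C|=\lfloor(m-1)/2\rfloor$. Then $J=\Omega(n^dm^{d+1})$. Put

$$\Pi_0=\{\pi_{c,\tau}:c\in C,\ |\tau|<d\}\ \cup\ \{\pi_{0,\tau}:|\tau|=d\}.$$

Suppose that a winner $\pi_{c,\tau}$ satisfies an assignment $\sigma$ that is inconsistent with $\Pi_0$. As before, $\sigma$ contains $\tau$. It must also constrain some other state, since otherwise $\pi_{0,\tau}$ would satisfy it. So $\sigma$ determines both $\tau$ and $c$, which proves $(\ast)$.

It remains to show that $\Pi_0\cup\{\pi_{c,\tau}\}$ has DS dimension at most $d$. Suppose that its restriction to a set $T$ with $|T|>d$ contains a pseudo-cube $Z$. Every member of $Z$ has an entry outside $B$, and all such entries are equal. Call their common value the member's *color*.

Choose $x\in Z$ with the most entries in $B$, and a state $s$ with $x(s)\notin B$. By maximality, the neighbor of $x$ at $s$ also has an entry outside $B$ there, so it has a different color. Hence $s$ is the only state at which either member lies outside $B$, and both have exactly $d$ entries in $B$. One of the two has a nonzero color and must be the restriction of the winner. Rename that one $x$, so that $x(s)=c$.

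Pick $s'\in T\setminus\{s\}$, and let $x'$ be the neighbor of $x$ at $s'$. It has color $c$ and is not the restriction of the winner, so it has fewer than $d$ entries in $B$. Thus $x'(s')=c$.

Let $x''$ be the neighbor of $x'$ at $s$. Since $x''(s')=c$, its color is $c$, and so $x''(s)\in B$. Then $x''$ has color $c$ and $d$ entries in $B$, yet differs from $x$. The class contains no policy with this restriction, a contradiction. ∎

### A.4 Proof of Theorem 4

We use the cutting theorem [3, 11]. Given $N$ hyperplanes in $\mathbb R^k$, counted with multiplicity, and $r\ge1$, space can be divided into $O(r^k)$ possibly unbounded simplices whose interiors each meet at most $N/r$ of the hyperplanes. For fixed $k$ and $r$, this takes deterministic time $O(N)$.

Say that a hyperplane *crosses* a relatively open simplex if it meets the simplex without containing it. Let $\Sigma$ be a relatively open simplex of dimension at most $\ell-1$. Apply the cutting theorem in its affine hull to the hyperplanes that cross it. Clip the cells to the closure of $\Sigma$, triangulate them, and keep the relatively open faces that lie in $\Sigma$. A hyperplane that crosses such a face meets the interior of the cell it came from. We thus cover $\Sigma$ by at most $\kappa r^{\ell-1}$ relatively open simplices, each crossed by at most $N/r$ hyperplanes, where $\kappa$ depends only on $\ell$. Keeping faces of all dimensions accounts for ties.

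A *reduced system for $\Sigma$* consists of a set of states containing $s_0$, a list of actions at each of them, and an equation for each listed pair:

$$V(s)=c_{sa}+\sum_{s'}\alpha_{sa}(s')V(s'),\qquad\alpha_{sa}\ge0,\quad\sum_{s'}\alpha_{sa}(s')\le\gamma.$$

We require that, for every $\theta\in\Sigma$, the greedy action at each of these states is listed and $V^{\pi_\theta}$ satisfies the corresponding equations. We also require every state other than $s_0$ to have at least two listed actions.

The *size* $N$ of the system is the number of unordered pairs of actions listed at a common state. The system has at most $N+1$ states and $2N+1$ equations. If $N=0$, a single equation remains, and it determines $V^{\pi_\theta}(s_0)$ for all $\theta\in\Sigma$.

If $N>0$, cover $\Sigma$ as above, using the hyperplanes $\theta^\top(\phi(s,a)-\phi(s,a'))=0$ of the listed pairs. A pair with identical features is regarded as crossing nothing. For each piece, do the following.

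1. A pair whose hyperplane does not cross the piece has the same loser throughout the piece, under the tie-breaking rule. Delete all such losers. Greedy actions survive. Every surviving pair crosses the piece, so at most $N/r$ pairs remain.
2. For each state $s\ne s_0$ that has one action $a$ left, solve its equation for $V(s)$ and substitute into the other equations. The denominator $1-\alpha_{sa}(s)$ is positive. The substituted coefficients are nonnegative and sum to at most 1, so all coefficient sums stay at most $\gamma$.

This produces a reduced system for the piece in $O(N^3)$ operations, and we recurse on it. The running time satisfies

$$T(N)\le\kappa r^{\ell-1}\big(T(\lfloor N/r\rfloor)+O(N^3)\big),\qquad T(0)=O(1).$$

Choose a constant $r$ with $r^\varepsilon\ge2\kappa$. Since $\ell-1\ge3$, we obtain $T(N)=O(N^{\ell-1+\varepsilon})$.

By scaling, every greedy policy arises at $\theta=0$ or on the sphere $\|\theta\|_1=1$. These sets consist of a constant number of relatively open simplices of dimension at most $\ell-1$. Start the recursion on each with the original Bellman equations, for which $N=\binom m2n$. Return the largest value found at a leaf, together with any $\theta$ in that leaf's simplex. ∎
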